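\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\av}[1]{\overline{#1}}
\DeclareMathOperator{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A critical dimension for the acceleration of inertial dynamics by Hessian-driven damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider inertial gradient dynamics with viscous damping, Hessian-driven damping and time scaling, for a general convex function on $\R^d$. The Hessian term is known to attenuate oscillations. We ask whether it also improves the worst-case rate of convergence of the values, and show that the answer depends on the dimension. For the viscous coefficient $\alpha/t$, $0<\alpha<3$, and a constant Hessian coefficient, the known exponent $2\alpha/3$ can be increased if and only if $d<3+2\alpha/3$. The same threshold holds for Nesterov's algorithm and for the inertial proximal algorithm. For variable coefficients, including exponential time scaling, we obtain an explicit critical dimension. It is exact for functions with an unbounded set of minimizers, and leaves at most one dimension undecided for arbitrary convex functions. The faster rates come from a determinant argument. The lower bounds come from oscillators whose exchange of energy is realized by a convex potential.
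\end{abstract}

\section{Introduction}

In what follows $\R^d$ carries its Euclidean structure, and $f:\R^d\to\R$ is a convex function of class $C^1$ which attains its minimum. Attouch, Balhag, Chbani and Riahi \cite{ABCR} approach the minimization of $f$ through the system
\[
{\rm(IGS)}\qquad \ddot x(t)+\gamma(t)\dot x(t)+\beta(t)\nabla^2f(x(t))\dot x(t)+b(t)\nabla f(x(t))=0,\qquad t\ge t_0 .
\]
As is usual since \cite{AABR}, we work with a first-order form of (IGS), which makes sense without second derivatives of $f$. Put $p_\gamma(t)=\exp\int_{t_0}^t\gamma$. When the viscous damping is weak and $\beta$ is of lower order, the analysis of \cite[Sections 4 and 5]{ABCR} gives, under growth conditions on the coefficients,
\begin{equation}\label{rate}
f(x(t))-\min f=O\big(p_\gamma(t)^{-2/3}\,b(t)^{-1/3}\big).
\end{equation}
The linear rate obtained there without strong convexity is an instance of \eqref{rate}. The coefficient $\beta$ does not appear in this estimate. Is \eqref{rate} the true worst case when $\beta>0$, or does the Hessian-driven damping produce an acceleration which the Lyapunov analysis misses? We prove that both situations occur, and that they are separated by a critical dimension.

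\subsection{Known effects of the three coefficients}

\subsubsection{Viscous damping}
For $\gamma(t)=\alpha/t$, $\beta=0$ and $b=1$, Su, Boyd and Cand\`es \cite{SBC} obtained the rate $O(t^{-2})$ when $\alpha\ge3$. In the subcritical case $\alpha<3$ the rate is $O(t^{-2\alpha/3})$, see Attouch, Chbani and Riahi \cite{ACR} and Apidopoulos, Aujol and Dossal \cite{AAD1}. This exponent is already optimal on the real line, as shown by $|x|$ and by the powers $|x|^p$ with $p$ close to $1$ \cite{AAD1,ADR}. So without the Hessian term the dimension plays no role.

\subsubsection{Hessian-driven damping}
This term was introduced in \cite{AABR} and combined with vanishing viscosity in \cite{APR,ACFR,SDJS}. For general convex functions, these works retain the rate of the values and add integral estimates on the gradients. Faster rates are known under geometric assumptions such as quadratic growth \cite{ADHLR}. We make no assumption of this kind.

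\subsubsection{Time scaling}
Letting $b(t)$ grow speeds up the trajectories \cite{ACR2,ABCR}. A change of time also modifies $\gamma$ and $\beta$. We use it to describe the system by two exponents, one for each kind of damping.

\subsection{Algorithms and related ideas}
The rate $O(k^{-2\alpha/3})$ holds for inertial gradient and proximal algorithms with extrapolation coefficient $1-\alpha/k$ \cite{ACR,AAD2}. Nesterov's method contains a hidden Hessian-driven damping \cite{SDJS}. We find that these algorithms have the same critical dimension as (IGS) with constant $\beta>0$.

Siegel and Wojtowytsch \cite{SW} found a difference between finite and infinite dimension for gradient flows. Their effect is finer than a change of exponent. The construction closest to ours is that of Morteza \cite{M1,M2}. For $\beta=0$, he obtains divergent trajectories in the plane by letting a transverse oscillation push the particle along a widening valley. We also use such a valley, with several transverse directions. The main new step is to make them exchange energy without destroying convexity. For this we use classical averaging and the interpolation theorem for smooth convex functions \cite{THG,ALM}. The exchange of vectors in a determinant (Lemma \ref{det}) is the device used for barycentric spanners in \cite{AK}.

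\subsection{Contents}
Section \ref{sec:lyap} introduces the two exponents and a Lyapunov function. The main results are Theorem \ref{upper} in Section \ref{sec:upper}, which improves \eqref{rate} in low dimension, and Theorem \ref{lower} in Section \ref{sec:lower}, which shows that its exponent is optimal in high dimension. Section \ref{sec:ill} treats model coefficients and algorithms. For $\gamma=\alpha/t$, $b=1$ and constant $\beta>0$, and also for the algorithms, the worst-case exponent is as follows.
\[
\begin{array}{|c|c|c|c|}\hline
 & d\le3 & d=4 & d\ge5\\ \hline
0<\alpha\le3/2 & >2\alpha/3 & =2\alpha/3 & =2\alpha/3\\ \hline
3/2<\alpha<3 & >2\alpha/3 & >2\alpha/3 & =2\alpha/3\\ \hline
\end{array}
\]

\section{Convergence rate of the values in arbitrary dimension}\label{sec:lyap}

\subsection{Reduction of the system}
Set $w=b-\dot\beta-\gamma\beta$. Suppose that $\gamma,\beta,w$ are of class $C^1$, that $\beta$ and $w$ are positive, and that $\tau(t)=1+\int_{t_0}^t\sqrt w$ tends to infinity. With
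\[
v=\frac{\dot x+\beta\nabla f(x)}{\sqrt w},\qquad
\tilde\beta=\frac{\beta}{\sqrt w},\qquad
\tilde\gamma=\frac1{\sqrt w}\Big(\gamma+\frac{\dot w}{2w}\Big),
\]
the system (IGS) becomes $dx/d\tau=v-\tilde\beta\nabla f(x)$, $dv/d\tau=-\tilde\gamma v-\nabla f(x)$. Our standing hypothesis is that, as $\tau\to\infty$,
\[
{\rm(H)}\qquad \tau\tilde\gamma\to\alpha\in(0,3),\qquad
\frac{\tau}{\tilde\beta}\frac{d\tilde\beta}{d\tau}\to\lambda-1\quad\text{with }\lambda\in(0,2).
\]
Put $\rho=2\alpha/3$. The function $\exp\int\tilde\gamma\,d\tau$ is a multiple of $p_\gamma\sqrt w$, and $b/w=1+d\tilde\beta/d\tau+\tilde\gamma\tilde\beta\to1$. Hence
\[
p_\gamma^{2/3}b^{1/3}=\tau^{\rho+o(1)},\qquad \int_{t_0}^t\beta=\tau^{\lambda+o(1)} .
\]
Thus $\rho$ is the exponent in \eqref{rate}, and $\lambda$ measures the accumulated Hessian damping. We attach to them the numbers
\begin{equation}\label{crit}
\boxed{\quad d_u=1+\frac{2+\rho}{2-\lambda},\qquad d_b=\frac{2\rho}{(\rho-\lambda)_+}\in(0,+\infty].\quad}
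\end{equation}
They correspond to unbounded and bounded sets of minimizers.

Until the end of Section \ref{sec:lower} we write $t,\gamma,\beta$ for $\tau,\tilde\gamma,\tilde\beta$. The system is
\begin{equation}\label{sys}
\dot x=v-\beta g,\qquad \dot v=-\gamma v-g,\qquad t\ge1,
\end{equation}
with $g=\nabla f(x)$, $t\gamma\to\alpha$ and $\beta=t^{\lambda-1+o(1)}$. The letters $c,C$ denote positive constants which may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

\subsection{The Lyapunov function and its dissipation}
Translate so that $f(0)=\min f=0$. Following \cite{ACR}, put $\rho_1=\rho(1+\rho/2)$ and
\begin{equation}\label{energy}
\cE(t)=f(x)+\frac12|v|^2+\frac\rho t\ip{v,x}+\frac{\rho_1}{2t^2}|x|^2 .
\end{equation}
Since $\rho_1>\rho^2$, we have $\cE\asymp f(x)+|v|^2+|x|^2/t^2$. Differentiating and using $\alpha=3\rho/2$ gives
\begin{align*}
t\dot\cE+\rho\cE={}&-\rho\big(\ip{g,x}-f(x)\big)-\rho_1\Big(1-\frac\rho2\Big)\frac{|x|^2}{t^2}-t\beta|g|^2\\
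&-\beta\ip{g,\rho v+\rho_1x/t}-(t\gamma-\alpha)\ip{v,v+\rho x/t}.
\end{align*}
The second line is at most $\frac12t\beta|g|^2+\varepsilon(t)\cE$, where $\varepsilon(t)=C(|t\gamma-\alpha|+\beta/t)$ tends to $0$. We have proved the following.

\begin{proposition}\label{lyap}
Set
\[
\cD=\big(\ip{g,x}-f(x)\big)+\frac{|x|^2}{t^2}+t\beta|g|^2,\qquad
\Psi(t)=t^\rho\cE(t)\exp\Big(-\int_1^t\frac{\varepsilon(s)}s\,ds\Big).
\]
The three terms of $\cD$ are nonnegative, and $t\dot\cE+\rho\cE\le-c\cD+\varepsilon\cE$. In particular $\Psi$ is nonincreasing and $f(x(t))-\min f\le\cE(1)\,t^{-\rho+o(1)}$.
\end{proposition}

\section{Results based on a determinant: low dimension}\label{sec:upper}

\begin{theorem}\label{upper}
Assume {\rm(H)}. If $d<\min\{d_u,d_b\}$, there are $\delta,C>0$, depending only on $d$ and on the coefficients, such that for every $f$ and every solution of \eqref{sys}
\[
f(x(t))-\min f\le C\,\cE(1)\,t^{-\rho-\delta}\qquad(t\ge1).
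\]
If $\argmin f$ is unbounded, the condition $d<d_u$ suffices. If $\argmin f$ is bounded, the condition $d<d_b$ suffices, with $C$ then depending also on $f$ and on the solution.
\end{theorem}

The proof rests on the following observation. Whenever $\Psi$ stays almost constant, the sublevel sets of $f$ become thin in some direction. In low dimension this cannot happen repeatedly without producing large gradients, and these are excluded by the term $t\beta|g|^2$ in $\cD$. In the proofs of this section, $c$ and $C$ depend only on $d$ and $\alpha$.

\subsection{Two lemmas}

\begin{lemma}\label{slab}
Let $\eta>0$ be small, and let $T$ be large in terms of $\eta$ and the coefficients. Suppose that $\Psi(2T)\ge\exp(-\eta)\Psi(T)>0$, and put $E=\cE(T)$. Then there are $G\in\R^d$ and a point $X\in x([T,2T])$ such that
\begin{gather}
\ip{G,X}\ge cE,\qquad |G|^2\le \frac{CE}{T\beta(T)},\label{slab1}\\
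|\ip{G,y}|\le C\Big(f(y)+\eta E+\sqrt{\eta E}\,\frac{|y|}T\Big)\quad\text{for all }y\in\R^d.\label{slab2}
\end{gather}
\end{lemma}

\begin{proof}
We may assume that $|t\gamma-\alpha|\le\eta$, $\beta\le t$ and $\beta\asymp\beta(T)$ on $[T,2T]$. By Proposition \ref{lyap}, $\cE\asymp E$ on this interval and
\begin{equation}\label{smallD}
\frac1T\int_T^{2T}\cD\,dt\le C\eta E .
\end{equation}
Fix a smooth probability density $\varphi_0$ with compact support in $(1,2)$. A bar denotes the mean against $\varphi(t)=\varphi_0(t/T)/T$.

From $g=-\dot v-\gamma v$ we get
\[
\av g=\int(\dot\varphi-\alpha\varphi/t)\,v\,dt-\int\varphi\,(\gamma-\alpha/t)\,v\,dt .
\]
Substitute $v=\dot x+\beta g$ in the first integral and integrate by parts again. Since $|x|/t$ and $\beta|g|$ are at most $\sqrt\cD$, \eqref{smallD} gives $|\av g|\le C\sqrt{\eta E}/T$. In the same way,
\[
\av{\ip{g,x}}=\int(\dot\varphi-\gamma\varphi)\ip{v,x}\,dt+\av{\ip{v,v-\beta g}}=\av{|v|^2}+O(\sqrt\eta\,E).
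\]
As $f(x)\le\ip{g,x}$, this yields $cE\le\av\cE\le C\av{\ip{g,x}}+C\sqrt\eta\,E$. Hence $\av{\ip{g,x}}\ge cE$ for small $\eta$.

Consider the seminorm $N(y)=\av{|\ip{g,y}|}$. Convexity gives $\ip{g,y}\le f(y)+\cD$. From $|s|=2s_+-s$ we deduce
\[
N(y)\le2f(y)+2\av\cD+|\av g|\,|y| ,
\]
which is bounded by the right-hand side of \eqref{slab2}. Take an Auerbach basis $(u_i)$ of $\R^d/\ker N$. This means that $N(u_i)=1$ and that the coordinates of any $y$ are at most $N(y)$ in absolute value. Where $\varphi>0$, the vector $g$ is orthogonal to $\ker N$, so $\ip{g,x}\le N(x)\sum_i|\ip{g,u_i}|$. Let $X$ maximize $N$ on $x([T,2T])$. Averaging gives $cE\le d\,N(X)$.

Finally let $G$ be the mean of $\operatorname{sign}(\ip{g,X})\,g$. Then $\ip{G,X}=N(X)$, $|\ip{G,y}|\le N(y)$ and $|G|^2\le\av{|g|^2}$. The last mean is bounded by \eqref{smallD}.
\end{proof}

\begin{lemma}\label{det}
Let $W_j,Y_j\in\R^d$, $1\le j\le m$, satisfy
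\[
|Y_j|\le1,\qquad |\ip{W_i,Y_j}|\le1\ \ (i<j),\qquad \ip{W_j,Y_j}\ge A>0 .
\]
Put $M=\max\{1,|W_1|,\dots,|W_m|\}$. Then $(A/d)^m\le M^d$. If a unit vector $u$ satisfies $|\ip{W_j,u}|\le1$ for all $j$, then $(A/d)^m\le d\,M^{d-1}$.
\end{lemma}

\begin{proof}
Start from the canonical basis, and insert $W_1,\dots,W_m$ one after the other. At step $j$, each vector of the current basis has scalar product at most $1$ with $Y_j$, in absolute value. So some coordinate of $W_j$ in this basis has absolute value at least $A/d$. Replacing the corresponding basis vector by $W_j$ multiplies the absolute value of the determinant by at least $A/d$.

Hadamard's inequality bounds the final determinant by $M^d$. For the second assertion, write it in an orthonormal basis containing $u$ and expand along that coordinate.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}
Let $\Lambda$ be large, $\vartheta>0$ small, and $\eta=\Lambda^{-4}$. Choose $T_0$ so that Lemma \ref{slab} applies for $T\ge T_0$, and so that $\varepsilon\le\min\{\rho,\eta/\log\Lambda\}$ on $[T_0,\infty)$. Then $\cE$ is nonincreasing there. We may assume that it never vanishes. Put
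\[
T_j=\Lambda^jT_0,\quad \cE_j=\cE(T_j),\quad R_j=T_j\sqrt{\cE_j},\quad l_j=\log\frac{\Psi(T_j)}{\Psi(T_{j+1})}\ge0 .
\]
Replacing $f$ by $f(s\,\cdot)/s^2$ and $(x,v)$ by $(x,v)/s$ preserves \eqref{sys}, so we may assume $\cE_0=1$. We have
\begin{equation}\label{ratio}
\exp(-l_j)\le\Lambda^\rho\,\cE_{j+1}/\cE_j\le\exp(\eta-l_j).
\end{equation}
It suffices to prove that $\sum_{j<J}l_j\ge\eta\vartheta^2J/2$ for all large $J$. Indeed, since $\Psi$ is monotone and $\varepsilon\to0$, the theorem then follows with $\delta=\eta\vartheta^2/(4\log\Lambda)$. Suppose that this inequality fails for some large $J$.

\medskip\noindent\emph{Most indices are regular.}
Call $j$ a record if $R_j=\max_{i\le j}R_i$. Call it regular if it is a record and $l_j\le\eta$. For large $\Lambda$, \eqref{ratio} gives $R_{j+1}\ge\exp(1-l_j)R_j$. If a record $i$ is followed by $m\ge1$ consecutive non-records, then $R_{i+m}<R_i$, and so $l_i+\dots+l_{i+m-1}>m$. The number of irregular indices below $J$ is therefore at most $(1+1/\eta)\sum_{j<J}l_j\le\vartheta^2J$.

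For regular $i$, let $G_i,X_i$ be given by Lemma \ref{slab} at $T_i$. We have $\cE_{i+1}\asymp\Lambda^{-\rho}\cE_i$ and $R_{i+1}\asymp\Lambda^{1-\rho/2}R_i$. Since $\rho<2$ and $\eta=\Lambda^{-4}$, \eqref{slab2} gives
\begin{equation}\label{later}
|\ip{G_i,y}|\le C\cE_{i+1}\Big(1+\frac{|y|}{R_{i+1}}\Big)\qquad\text{whenever }f(y)\le\cE_{i+1}.
\end{equation}
This applies to $y=X_j$ for $j>i$. Also $|X_j|\le CR_j$. Put
\[
J_1=\lceil\vartheta J\rceil,\qquad R=\max_{j\le J_1}R_j,\qquad S=\{f\le\cE_{J_1}\}.
\]

\noindent\emph{Case 1: $S$ contains a point $y$ with $|y|=R$.}
There are at least $(1-\vartheta)J_1$ regular indices $i<J_1$. For these set
\[
W_i=\frac{cR_{i+1}}{\cE_{i+1}}G_i,\qquad Y_i=\frac{cX_i}{R_i},\qquad u=\frac yR .
\]
If $i<j$ are regular, then $R_{i+1}\le R_j$. By \eqref{later} and \eqref{slab1}, all the hypotheses of Lemma \ref{det} hold for small $c$, with $A\asymp\Lambda^{1+\rho/2}$. Moreover
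\[
|W_i|\le C\Lambda^2\sqrt{T_i/\beta(T_i)}\le\Lambda^{(1-\lambda/2)J_1+o(J)} .
\]
Taking logarithms in the second conclusion of that lemma, we get
\[
(1-\vartheta)\Big(1+\frac\rho2-\frac C{\log\Lambda}\Big)\le(d-1)\Big(1-\frac\lambda2\Big)+o(1).
\]
If $d<d_u$, this is false for suitable $\Lambda,\vartheta$ and all large $J$.

\medskip\noindent\emph{Case 2: there is no such point.}
The set $S$ is convex and contains $0$, so it lies in the ball of radius $R$. There are at least $(1-2\vartheta)J-1$ regular indices in $[J_1,J)$. For these, $|X_i|\le R$ and $R_{i+1}\ge R_i\ge R$. Set
\[
W_i=\frac{cR}{\cE_{i+1}}G_i,\qquad Y_i=\frac{X_i}R .
\]
The first part of Lemma \ref{det} applies with $A\asymp\Lambda^\rho$. Since $R\le T_{J_1}$ and $\cE_i\ge\Lambda^{-\rho i-\vartheta J}$,
\[
|W_i|\le C\Lambda^2R\,\big(\cE_iT_i\beta(T_i)\big)^{-1/2}\le\Lambda^{(\frac12(\rho-\lambda)_++2\vartheta)J+o(J)} .
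\]
Hence
\[
(1-2\vartheta)\Big(\rho-\frac C{\log\Lambda}\Big)\le d\Big(\frac{(\rho-\lambda)_+}2+2\vartheta\Big)+o(1).
\]
If $d<d_b$, this is false for suitable $\Lambda,\vartheta$ and all large $J$.

The error terms depend neither on $f$ nor on the solution, so the first assertion is proved. If $\argmin f$ is unbounded, only Case 1 occurs. If it is bounded, so is $\{f\le\cE_0\}$, whereas $R\ge R_{J_1}\ge\exp(\vartheta J/2)$. Then only Case 2 occurs for large $J$. \qed

\section{Results based on an exchange of energy: high dimension}\label{sec:lower}

\begin{theorem}\label{lower}
Assume {\rm(H)} and $d\ge d_u$. Let $r>\rho$ and $M>0$. There are a convex function $f:\R^d\to\R$ with $M$-Lipschitz gradient, whose minimizers include a half-line, and a solution of \eqref{sys} such that
\[
\limsup_{t\to\infty}\ t^r\big(f(x(t))-\min f\big)=+\infty .
\]
\end{theorem}

Write $x=(\xi,y)\in\R\times\R^n$ and $v=(v_0,v_1,\dots,v_n)$, where $n=d-1\ge2$. The coordinates $y_i$ will oscillate. They take turns carrying the energy, each in a potential close to a multiple of $|y_i|$. In this way no amplitude shrinks fast enough for the Hessian damping to act. The energy is passed from one oscillator to the next by a small force which does no work. Meanwhile $\xi$ increases and keeps successive passages of the trajectory apart. This separation allows us to absorb the force into a convex potential.

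\subsection{The reference potential}
For $\omega,a\in(0,1)$ and $\hat\omega\in(\omega/n,\omega)$, put
\[
m=\frac{2(1-\omega)}{1+2\omega},\quad
\sigma_*=\frac{2-\rho(1+m)}{2+am},\quad
\nu=\sigma_*(1-a+a\hat\omega)+(2-2\sigma_*)\hat\omega .
\]
In the limit $a\to1$, $\hat\omega\to\omega/n$, these become
\[
\sigma_*=\frac{1+2\omega-\alpha}{2+\omega},\qquad
\nu=\frac{\omega(3+\alpha)}{n(2+\omega)}<\frac{1+\rho/2}n\le1-\frac\lambda2 .
\]
The last inequality is the hypothesis $d\ge d_u$. Also $\sigma_*\to1-\alpha/3$ as $\omega\to1$. So we can fix $\omega$, and then $a$ and $\hat\omega$, such that
\begin{equation}\label{param}
\sigma_*>\max\{0,1-\alpha\},\quad 2-2\sigma_*<r,\quad \hat\omega<\tfrac12,\quad 0<\nu<1-\tfrac\lambda2 .
\end{equation}

Choose a smooth $1$-periodic function $\varpi$ with values in $(0,\omega]$ and mean $\hat\omega$, equal to $\omega$ near $[0,1/n]$. Put $\varpi_i(s)=\varpi(s-i/n)$. There are $\zeta>0$ and a smooth $1$-periodic partition of unity $\theta_1,\dots,\theta_n$ such that $\varpi_i=\omega$ within distance $\zeta$ of the support of $\theta_i$.

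Let $\mu>0$ be small. Define even functions $\psi_i$ by $\psi_i(0)=0$ and
\[
\psi_i(u)=\exp(-s)\quad\text{for}\quad u=\exp\Big(-\int_0^s\varpi_i(\mu^4s')\,ds'\Big),\qquad s\in\R .
\]
The solution will start at a large time $t_1$, chosen last. \emph{In this section constants are independent of $\mu$ and $t_1$, except that a subscript $\mu$ allows dependence on $\mu$. The symbol $o(1)$ refers to $t_1\to\infty$ with $\mu$ fixed, uniformly in $t\ge t_1$.}

For $u>0$ put $p=1/\varpi_i(\mu^4s)\in[1/\omega,C]$. Then
\begin{equation}\label{psi}
\frac{u\psi_i'}{\psi_i}=p,\qquad \frac{u^2\psi_i''}{\psi_i}=p(p-1)+O(\mu^4)\asymp1,\qquad \psi_i(u)\asymp_\mu u^{1/\hat\omega}.
\end{equation}
Since $\hat\omega<1/2$, each $\psi_i$ is convex and of class $C^2$ on $\R$. For $\xi>0$ set
\[
h=\xi^a,\qquad F_i=h\,\psi_i(y_i/h),\qquad F=\sum_iF_i,\qquad B_i=y_i\partial_iF-F_i=(p-1)F_i .
\]
We have $\partial_\xi F_i=-aB_i/\xi$. For $\Delta=(\Delta_0,\dots,\Delta_n)$, when no $y_i$ vanishes,
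\begin{equation}\label{hess}
\begin{aligned}
\nabla^2F[\Delta,\Delta]&=\sum_i\Big[\frac{\psi_i''(y_i/h)}h\Big(\Delta_i-\frac{ay_i}\xi\Delta_0\Big)^2+a(1-a)B_i\frac{\Delta_0^2}{\xi^2}\Big]\\
&\asymp\sum_iF_i\Big(\frac{\Delta_i^2}{y_i^2}+\frac{\Delta_0^2}{\xi^2}\Big).
\end{aligned}
\end{equation}
In particular $F$ is convex.

\subsection{The controlled system}
Define the energies of the oscillators and their target shares by
\[
E_i=F_i+\frac{v_i^2}2,\qquad E=\sum_iE_i,\qquad \pi_i=\mu^2+(1-n\mu^2)\,\theta_i\Big(\mu^4\log\frac hE\Big).
\]
Note that $\sum_i\pi_i=1$. Let $\iota>0$ be a small constant, fixed in Lemma \ref{avg}. Take a smooth $\chi$ with values in $[0,1]$, supported in $[\iota,1-\iota]$ and equal to $1$ on $[2\iota,1-2\iota]$. Put $\Theta=\prod_i\chi(F_i/E_i)$ and $q_i=v_i-\beta\partial_iF$. The additional force $e\in\R^n$ is zero where $\Theta=0$, and is otherwise given by
\begin{equation}\label{control}
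e_i^0=\frac{\mu\Theta\,(E_i-\pi_iE)}{t\,q_i},\qquad
e=\frac{|q|^2e^0+\beta|e^0|^2q}{|q|^2+\beta^2|e^0|^2}.
\end{equation}
We solve \eqref{sys} with $g=\nabla F(x)+(0,e)$, so that $\dot y=q-\beta e$. From $\ip{e^0,q}=0$ one checks that
\begin{equation}\label{nowork}
\ip{e,\dot y}=0,\qquad |e|\le|e^0|,\qquad |e-e^0|\le\beta|e^0|^2/|q| .
\end{equation}

The slow variables are
\[
\sigma=\frac{tv_0}\xi,\qquad Q=\log\frac{t^2E}{\xi^2},\qquad z_i=\frac{E_i}{\pi_iE}.
\]
In logarithmic time, $(\sigma,Q)$ will approximately follow the field
\[
\Phi(\sigma,Q)=\big(\sigma(1-\alpha-\sigma)+am\exp Q,\ \ 2-\rho(1+m)-(2+am)\sigma\big).
\]
By \eqref{param}, $\Phi$ has a zero $(\sigma_*,Q_*)$. The Jacobian there has trace $1-\alpha-2\sigma_*<0$ and positive determinant. So there is a positive definite quadratic form $U$ in $(\sigma-\sigma_*,Q-Q_*)$ with $\nabla U\cdot\Phi\le-cU$ near this zero. For small constants $\eta,\kappa>0$, consider the region
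\begin{equation}\label{trap}
U\le\eta^2,\qquad \kappa\mu\le z_i\le2\quad(1\le i\le n).
\end{equation}
At time $t_1$ we take $\xi=t_1^{\sigma_*}$ and $y=0$, and choose $v$ so that $(\sigma,Q)=(\sigma_*,Q_*)$ and $z_i=1$.

The following estimates hold as long as \eqref{trap} does. We have $E\asymp\xi^2/t^2$ and $t\dot\xi/\xi=\sigma+O(\beta/t)$, so $\xi=t^{\sigma_*+O(\eta)}$. Introduce the amplitudes and time scales
\[
\ell_i=h\,\psi_i^{-1}(E_i/h)\ge|y_i|,\qquad P_i=\ell_i/\sqrt{E_i},\qquad P=\max_iP_i .
\]
By \eqref{psi}, $P_i\asymp_\mu h^{1-\hat\omega}E^{\hat\omega-1/2}=t^{1-\nu+O(\eta)}$. In view of \eqref{param}, we can fix $\eta$ so that $\sigma\ge\sigma_*/2$ and
\begin{equation}\label{scales}
t^rE\ge t^c,\qquad \frac1P+\frac Pt+\frac{\beta t}{P^2}=o(1).
\end{equation}
In particular $\beta/P=o(1)$. From \eqref{psi} we also get
\begin{equation}\label{deriv}
|\partial_iF|\le\frac{C\sqrt{E_i}}{P_i},\qquad |\partial_\xi F|\le\frac{C\sqrt E}t,\qquad |\nabla^2F|\le\frac{C_\mu}{P^2}.
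\end{equation}

On the support of $\Theta$ we have $v_i^2\ge2\iota E_i$, hence $q_i=v_i(1+o(1))$. So the system is of class $C^1$ near the region considered. The bounds on $z_i$ give $|E_i-\pi_iE|/\sqrt{E_i}\le C\sqrt{E/\mu}$. By \eqref{deriv}, $\dot\Theta=O_\mu(1/P)$ and $\dot q=O_\mu(\sqrt E/P)$. Therefore
\begin{equation}\label{size}
|e|\le\frac{C\sqrt{\mu E}}t,\qquad |\dot e|\le\frac{C_\mu\sqrt E}{tP},\qquad |\ddot y|\le\frac{C_\mu\sqrt E}P .
\end{equation}

Let a prime denote $t\,d/dt$. We have exactly
\[
\dot E_i=-\gamma v_i^2+\dot\xi\,\partial_\xi F_i-v_ie_i-\beta g_i\,\partial_iF .
\]
By \eqref{scales} the last term is $o(E/t)$. With \eqref{control} and \eqref{nowork}, we obtain
\begin{equation}\label{slow}
\begin{aligned}
E_i'&=-\alpha v_i^2-a\sigma B_i+\mu\Theta(\pi_iE-E_i)+o(E),\\
\sigma'&=\sigma(1-\alpha-\sigma)+a\exp(Q)\textstyle\sum_iB_i/E+o(1),\\
Q'&=2-2\sigma+E'/E+o(1),\qquad \pi_i'/\pi_i=O(\mu^2).
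\end{aligned}
\end{equation}
The fast variables satisfy
\begin{equation}\label{fast}
\dot y_i=v_i+o(\sqrt E),\qquad \dot v_i=-\partial_iF+o(\sqrt E/P).
\end{equation}

\subsection{Averaging}

\begin{lemma}\label{avg}
One can fix $\iota$ and $\kappa$ so that, for $\mu$ small and then $t_1$ large, the solution exists and satisfies \eqref{trap} for all $t\ge t_1$. Moreover $\Theta>0$ at arbitrarily large times.
\end{lemma}

\begin{proof}
Suppose that \eqref{trap} holds up to time $t_2$, and that $I=[t_2-\sqrt{t_2P(t_2)},\,t_2]$ lies in $[t_1,t_2]$. On $I$ the slow variables change by $o(1)$, and $E_i,\xi,\ell_i$ change by factors $1+o(1)$. We freeze these quantities at $t_2$, and denote by a bar the mean over $I$.

\medskip\noindent\emph{The force acts at least half of the time.}
Put $Y=y_i/\ell_i$ and $Z=v_i/\sqrt{E_i}$. By \eqref{psi}, $c|Y|^C\le F_i/E_i\le C|Y|$, so $Y^2+Z^2\asymp1$. By \eqref{fast},
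\[
Z\dot Y-Y\dot Z=\frac{v_i^2+y_i\partial_iF+o(E)}{\ell_i\sqrt{E_i}}\asymp\frac1{P_i}.
\]
Thus $(Y,Z)$ turns around the origin with angular speed $\asymp1/P_i$, and the number of turns in $I$ tends to infinity. The inequality $\chi(F_i/E_i)<1$ confines it to four sectors of angle $O(\iota^c)$ around the axes. We fix $\iota$, independently of $\mu$, so that these sectors take a fraction at most $1/(2n)$ of the time. Then $\av\Theta\ge1/2$.

\medskip\noindent\emph{The mean rates of decay.}
We have $|y_iv_i|\le C_\mu PE$ and $P=o(|I|)$. Integrating $\frac d{dt}(y_iv_i)$ over $I$ therefore gives $\av{v_i^2}=\av{B_i}+\av{F_i}+o(E)$. With $m_i=\av{B_i}/E_i$, this means
\[
\alpha\av{v_i^2}=\rho(1+m_i)E_i+o(E),\qquad \av{F_i}=\tfrac13(2-m_i)E_i+o(E).
\]
From $B_i\ge(1/\omega-1)F_i\ge0$ we deduce $m-o(1)\le m_i\le2+o(1)$.

We claim that $m_iE_i\le mE_i+C\mu^2E$. If $\pi_i=\mu^2$ at time $t_2$, this follows from $E_i\le2\mu^2E$. Otherwise $\mu^4\log(h/E)$ lies in the support of $\theta_i$. The level of $\psi_i$ is $s=\log(h/E)+\log(E/F_i)$. Hence $p=1/\omega$ on $I$, except when $F_i\le\exp(-\zeta\mu^{-4}/2)E$. So $B_i\le(1/\omega-1)F_i+C\mu^2E$, and averaging proves the claim.

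Consequently $\sum_im_iE_i/E=m+O(\mu^2)$. For $t_1$ large, \eqref{slow} gives
\begin{align*}
\av{(\sigma,Q)'}&=\Phi(\sigma,Q)+O(\mu^2),\\
\av{(\log z_i)'}&=-(\rho+a\sigma)(m_i-m)+\mu\av\Theta\Big(\frac1{z_i}-1\Big)+O(\mu^2).
\end{align*}

\noindent\emph{The boundary is never reached.}
Suppose that $t_2$ is the first time of equality in \eqref{trap}. The slow variables have derivatives $O_\mu(1/t)$. Hence $t_2\ge(1+c_\mu)t_1$, and $I\subset[t_1,t_2]$. There are three possibilities.
\begin{itemize}
\item If $z_i(t_2)=\kappa\mu$, then $\av{(\log z_i)'}\ge\frac1{2\kappa}-C$ with $C$ independent of $\kappa$. We fix $\kappa$ to make this positive.
\item If $z_i(t_2)=2$, then $\av{(\log z_i)'}\le-\mu/4+C\mu^2<0$ for small $\mu$.
\item If $U(t_2)=\eta^2$, then $\av{U'}\le-c\eta^2+C\mu^2<0$ for small $\mu$.
\end{itemize}
In each case \eqref{trap} was violated at the left end of $I$, a contradiction. The bounds \eqref{trap} give global existence, and $\av\Theta\ge1/2$ gives the last assertion.
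\end{proof}

\subsection{Convex interpolation and proof of Theorem \ref{lower}}
We use the following result \cite[Theorem 2.4]{ALM}. Let $A$ be any subset of $\R^d$, and let $F:A\to\R$ and $G:A\to\R^d$ satisfy
\begin{equation}\label{interp}
F(x')\ge F(x)+\ip{G(x),x'-x}+\frac{|G(x')-G(x)|^2}{2M}\qquad(x,x'\in A).
\end{equation}
Then some convex function $f$ on $\R^d$ with $M$-Lipschitz gradient satisfies $f=F$ and $\nabla f=G$ on $A$.

Let $A$ be the union of the trajectory and the half-line $\{(\xi,0):\xi\ge\xi(t_1)\}$. We identify $e$ with $(0,e)$, set $e=0$ on the half-line, and take $G=\nabla F+e$. Put
\[
D(x',x)=F(x')-F(x)-\ip{\nabla F(x),x'-x}.
\]
Condition \eqref{interp} follows, for $t_1$ large, from three inequalities on $A$:
\begin{align}
|\nabla F(x')-\nabla F(x)|^2&\le o(1)\,D(x',x),\label{i1}\\
|\ip{e(x),x'-x}|&\le\tfrac12D(x',x),\label{i2}\\
|e(x')-e(x)|^2&\le o(1)\,D(x',x).\label{i3}
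\end{align}

Within distance $1$ of $A$ we have $1/\xi=o(1)$ and $|y_i|\le o(1)h(\xi)$. As $h$ is concave, this remains true on the convex hull of that neighbourhood. There, $2|\nabla F|$ and $|\nabla^2F|$ are bounded by some $M_0=o(1)$. With $x''=x'-(\nabla F(x')-\nabla F(x))/M_0$, Taylor's formula gives
\[
0\le D(x'',x)\le D(x',x)-\frac{|\nabla F(x')-\nabla F(x)|^2}{2M_0}.
\]
This proves \eqref{i1}.

Now let $x=x(t)$ with $\Theta(t)>0$, let $x'\in A$, and put
\[
\Delta=x'-x,\qquad \|\Delta\|^2=\frac{\Delta_0^2}{t^2}+\sum_i\frac{\Delta_i^2}{P_i^2}.
\]
At time $t$ we have $F_i\asymp E_i\asymp v_i^2$ and $|y_i|\asymp\ell_i$. By \eqref{hess}, $\nabla^2F\ge c\|\cdot\|^2$ on the $\|\cdot\|$-ball with centre $x$ and radius $\varrho=c\min_i\sqrt{E_i}$. Integration along $[x,x']$ gives
\begin{equation}\label{breg}
D(x',x)\ge c\|\Delta\|\min\{\|\Delta\|,\varrho\},\qquad D(x,x')\ge c\min\{\|\Delta\|,\varrho\}^2 .
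\end{equation}
Choose $i$ with $P_i=P$. By \eqref{deriv} and \eqref{fast}, there is $c_1>0$, independent of $\mu$, such that $|\dot y_i(s)|\ge c\sqrt{E_i}$ for $|s-t|\le c_1P$. We distinguish two situations.

\medskip\noindent\emph{Near points: $x'=x(s)$ with $|s-t|\le c_1P$.}
Here $\|\Delta\|\ge c\sqrt{E_i}\,|s-t|/P$. So both quantities in \eqref{breg} are at least $c_\mu E(s-t)^2/P^2$. On the other hand, $\ip{e(t),\dot y(t)}=0$ and \eqref{size} give
\[
|\ip{e(t),\Delta}|\le\frac{C_\mu E(s-t)^2}{tP},\qquad |e(s)-e(t)|^2\le\frac{C_\mu E(s-t)^2}{t^2P^2}.
\]
Since $P/t=o(1)$, we obtain \eqref{i2}, as well as \eqref{i3} for both orders of the pair.

\medskip\noindent\emph{Far points: all the others.}
If $x'$ is on the half-line, then $\|\Delta\|\ge c\sqrt{E_i}$. If $x'=x(s)$ with $|s-t|>c_1P$, then $|\Delta_0|\ge cP\sqrt E$, because $\xi$ is increasing and $\dot\xi\asymp\sqrt E$. In both cases $\min\{\|\Delta\|,\varrho\}\ge cP\sqrt E/t$, with $c$ independent of $\mu$. By \eqref{size} and \eqref{breg},
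\[
|\ip{e(t),\Delta}|\le|e(t)|\,P\,\|\Delta\|\le C\sqrt\mu\,D(x',x),
\]
which is \eqref{i2} once $\mu$ is small. In the same way,
\[
|e(t)|^2\le CP^{-2}\min\{D(x',x),D(x,x')\}.
\]
If neither point of a pair is near the other, we apply this last bound at each of the two points where $e\ne0$. This proves \eqref{i3}.

\medskip
The lower bounds on $\|\Delta\|$ also show that a point with $\Theta>0$ is visited only once and is not on the half-line. So $G$ is a well-defined function on $A$, and \eqref{interp} holds.

The resulting function $f$ vanishes on the half-line together with its gradient. Hence $\min f=0$. The pair $(x,v)$ solves \eqref{sys} with $g=\nabla f(x)$ for $t\ge t_1$, and it extends back to $t=1$ because $\nabla f$ is Lipschitz. At arbitrarily large times we have $\Theta>0$, and then $f(x(t))\ge\iota E$. We conclude by \eqref{scales}. \qed

\subsection{Comparison of the two bounds}
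The identity $2\rho(2-\lambda)-(2+\rho)(\rho-\lambda)=(2-\rho)(\rho+\lambda)$ shows that $d_b>d_u-1$. So the interval $[d_b,d_u)$ contains at most one integer.

\begin{corollary}\label{iff}
Assume {\rm(H)}. Among convex functions with an unbounded set of minimizers, all solutions satisfy $f(x(t))-\min f=O(t^{-r})$ for some common $r>\rho$ if and only if $d<d_u$. The same equivalence holds among all convex functions having a minimizer, provided $d\notin[d_b,d_u)$.
\end{corollary}

\section{Illustration on model systems and algorithms}\label{sec:ill}
We return to the original time and coefficients of (IGS).

\subsection{The case $\gamma(t)=\alpha/t$ with $\beta>0$ constant}
Take $b=1$ as in \cite{APR}, or $b=1+\beta/t$ as in \cite{ACFR}. Then $\tau\sim t$ and $\lambda=1$. We get $d_u=3+2\alpha/3<5$ and $d_b>4$, so no dimension is left undecided.

\begin{corollary}
Let $0<\alpha<3$ and $\beta>0$. There is $\delta>0$ such that
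\[
f(x(t))-\min f=O\big(t^{-2\alpha/3-\delta}\big)
\]
for all convex $C^1$ functions on $\R^d$ having a minimizer, and all solutions, if and only if $d<3+2\alpha/3$.
\end{corollary}

For functions with a bounded set of minimizers, Theorem \ref{upper} gives a gain whenever $(d-2)\alpha<3d/2$.

\subsection{Polynomial and exponential time scaling}
The two families below are those of \cite[Section 5]{ABCR}, with a Hessian term. Here $\alpha_0,\beta_0>0$. Hypothesis (H) holds in the first row if $q\ge0$, $\alpha_0<3+q$ and $-1<s<q+1$. It holds in the second if $\alpha_0<q$ and $0<s<q$.
\[
\renewcommand{\arraystretch}{2.2}
\begin{array}{|c|c|c||c|c|c|}\hline
\gamma&\beta&b&\text{rate \eqref{rate}}&d_u&d_b\\ \hline
\dfrac{\alpha_0}t&\beta_0t^s&t^q&t^{-\frac{2\alpha_0+q}3}&1+\dfrac{2\alpha_0+4q+6}{3(q+1-s)}&\dfrac{2(2\alpha_0+q)}{(2\alpha_0+q-3s-3)_+}\\ \hline
\alpha_0&\beta_0{\rm e}^{st}&{\rm e}^{qt}&{\rm e}^{-\frac{2\alpha_0+q}3t}&1+\dfrac{2\alpha_0+4q}{3(q-s)}&\dfrac{2(2\alpha_0+q)}{(2\alpha_0+q-3s)_+}\\ \hline
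\end{array}
\]
For example, take $\gamma=1$ and $b={\rm e}^{4t}$, so that \eqref{rate} is the linear rate ${\rm e}^{-2t}$. With $\beta={\rm e}^{2t}$, the exponent $2$ can be increased exactly when $d\le3$. With $\beta={\rm e}^{3t}$, it can be increased exactly when $d\le6$.

\subsection{Inertial proximal and gradient algorithms}
Let $0<\alpha<3$ and $s>0$. Starting from arbitrary $x_2,x_3$, put $X_k=x_k+(1-\alpha/k)(x_k-x_{k-1})$ for $k\ge3$, and consider
\[
{\rm(IP)}\quad x_{k+1}=\operatorname{prox}_{sf}(X_k),\qquad\qquad {\rm(NAG)}\quad x_{k+1}=X_k-s\nabla f(X_k).
\]
In (IP), $f$ is proper, lower semicontinuous and convex. In (NAG), $f$ is convex with $(1/s)$-Lipschitz gradient. In both cases it has a minimizer.

\begin{theorem}
The following holds for each of the two algorithms.
\begin{itemize}
\item[(i)] If $d<3+2\alpha/3$, there is $\delta=\delta(\alpha,d)>0$ such that every sequence satisfies $f(x_k)-\min f=O(k^{-2\alpha/3-\delta})$.
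\item[(ii)] If $d\ge3+2\alpha/3$ and $r>2\alpha/3$, there are $f$ and initial points such that $\limsup_k k^r(f(x_k)-\min f)=+\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Replacing $f$ by $sf$, we take $s=1$. A convex function $f$ with $1$-Lipschitz gradient is the Moreau envelope of a proper lower semicontinuous convex function $\phi$ \cite{Mo}. Then $\operatorname{prox}_\phi=I-\nabla f$, $\phi\ge f$ and $\min\phi=\min f$. So it suffices to prove (i) for (IP) and (ii) for (NAG).

\medskip\noindent(i) Put $v_k=x_k-x_{k-1}$ and $g_{k+1}=X_k-x_{k+1}\in\partial f(x_{k+1})$. Then
\begin{equation}\label{disc}
v_{k+1}=(1-\alpha/k)v_k-g_{k+1}.
\end{equation}
Using $f(x_{k+1})-f(x_k)\le\ip{g_{k+1},v_{k+1}}$, we find
\begin{align*}
f(x_{k+1})+\tfrac12|v_{k+1}|^2+\tfrac12|g_{k+1}|^2&\le f(x_k)+\tfrac12(1-\alpha/k)^2|v_k|^2,\\
\ip{v_{k+1},x_{k+1}}-\ip{v_k,x_k}&=\ip{v_k,v_{k+1}}-\tfrac\alpha k\ip{v_k,x_{k+1}}-\ip{g_{k+1},x_{k+1}},\\
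|x_{k+1}|^2-|x_k|^2&=2\ip{v_{k+1},x_{k+1}}-|v_{k+1}|^2 .
\end{align*}
Define $\cE(k)$ and $\cD(k)$ as in Section \ref{sec:lyap}, with $t=k$ and $\beta=1$. Insert these relations in $k(\cE(k+1)-\cE(k))$, and replace $v_k$ by $v_{k+1}$ in the resulting bound. The error is
\[
O\big(\sqrt{\cE(k)}\,|g_{k+1}|+\cE(k)/k\big)\le\tfrac k4|g_{k+1}|^2+C\cE(k)/k .
\]
The cancellations of Section \ref{sec:lyap} then give
\[
k\big(\cE(k+1)-\cE(k)\big)+\rho\,\cE(k+1)\le-c\,\cD(k+1)+C\cE(k)/k .
\]
Hence, for a suitable $C$, $\Psi(k)=k^\rho\cE(k)\exp(C/k)$ satisfies $\Psi(k)-\Psi(k+1)\ge ck^{\rho-1}\cD(k+1)$.

This gives \eqref{smallD} with a sum in place of the integral. Two summations by parts in \eqref{disc} give the bound on $\av g$. The second relation above gives $\av{\ip{g,x}}=\av{|v|^2}+O(\sqrt\eta\,E)$. The rest of Section \ref{sec:upper} uses only convexity and these estimates. It applies with integer $\Lambda,T_0$ and with $\lambda=1$.

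\medskip\noindent(ii) With $V_k=X_k-x_k$ and $g_k=\nabla f(X_k)$, the algorithm reads
\[
V_{k+1}=\Big(1-\frac\alpha{k+1}\Big)(V_k-g_k),\qquad X_{k+1}=X_k+V_{k+1}-g_k .
\]
Take the objects of Section \ref{sec:lower} for $\lambda=1$, with $(k,X_k,V_k)$ in place of $(t,x,v)$. Run this recursion from a large index $k_1$ with $g_k=\nabla F(X_k)+e(k)$, where $e(k)$ is given by \eqref{control} with $\beta=0$. Thus $\ip{e(k),V_k}=0$ and $|e(k)|\le C\sqrt{\mu E}/k$. Also $1/P$, $P/k$ and $k/P^2$ are $o(1)$.

Coordinate by coordinate,
\begin{align*}
X_{k+1}-X_k&=V_k+O(|g_k|+|V_k|/k),\\
V_{k+1}-V_k&=-g_k-\tfrac\alpha kV_k+O(|g_k|/k+|V_k|/k^2).
\end{align*}
By \eqref{deriv} and Taylor's formula, the increment of $E_i$ differs by $O_\mu(E/P^2)=o(E/k)$ from the value of $\dot E_i$ in the continuous system with $\beta=0$ and $\gamma=\alpha/t$. The corresponding error for $\sigma$ is $O(k^{-2})$. So \eqref{slow} and \eqref{fast} hold with increments in place of time derivatives. The angles and the slow variables move by $o(1)$ at each step. The proof of Lemma \ref{avg} therefore applies with sums, $t_2$ being the first index outside \eqref{trap}.

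In the interpolation, the proofs of \eqref{i1} and of the estimates for far points are unchanged. For near points with $j\ne k$ we have
\[
X_j-X_k-(j-k)V_k=O_\mu\big(\sqrt E\,(j-k)^2/P\big).
\]
Hence $|\ip{e(k),X_j-X_k}|\le C_\mu E(j-k)^2/(kP)$, while $|e(j)-e(k)|^2\le CE/k^2$. Both are $o(E(j-k)^2/P^2)$, as required.

We take $M=1/2$ in \eqref{interp}. Then $I-\nabla f$ is a bijection, so the sequence extends backwards to initial points $x_2,x_3$. At the indices where $\Theta>0$, convexity gives $f(x_{k+1})\ge f(X_k)-|g_k|^2\ge cE$. We conclude by \eqref{scales}.
\end{proof}

\section{Conclusion and open questions}
In the subcritical regime, Hessian-driven damping improves the worst-case exponent of the values without any geometric assumption on the objective, but only below a critical dimension. For constant $\beta$, and for the standard inertial algorithms, this dimension is $3+2\alpha/3$. The gain is therefore out of reach of any Lyapunov analysis valid in all Hilbert spaces.

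Three questions remain. First, the gain $\delta$ given by our proof is small, and we have not determined its best value. Second, we do not know whether $d_b$ is the exact threshold for bounded sets of minimizers. A positive answer would also settle the single dimension which Corollary \ref{iff} may leave open for variable coefficients. Third, the functions of Theorem \ref{lower} have a Lipschitz gradient, and it would be of interest to make them infinitely differentiable.

\end{document}
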